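# Minimum Age of Information Under a Collision Constraint with Renewal Primary Traffic: Exact Asymptotics and a Multi-Band Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary IoT device sends status updates during the idle periods of a licensed band. It must keep the collision probability of the primary user (PU) below $\eta_p$. For a Markovian PU, the minimum average Age of Information (AoI) is known and has order $1/\eta_p$. We treat independent idle and busy periods with general distributions, assuming perfect sensing. For finite variances, we approximate the minimum AoI by an explicit convex program. The error bound holds at every collision budget, and the relative error vanishes as the AoI grows. For Pareto-type idle periods with index $a>1$ and busy periods of finite variance, the minimum AoI grows only as $\eta_p^{-a/(a+1)}$, and we find the exact constant. If the hazard rate is also strictly decreasing, the throughput-optimal threshold policy loses an unbounded factor.

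We then consider $N$ independent, statistically identical Pareto-type bands with geometric busy periods, only one of which can be sensed per slot. For $a\ne2$, we determine the minimum AoI up to constant factors, uniformly in $N$ and the budget. There is a phase transition at $a=2$: the number of bands needed for bounded AoI has order $\eta_p^{-(a-1)/a}$ for $a<2$, and order $1/\eta_p$ for $a>2$.

## I. Introduction

Cognitive radio lets a secondary IoT device (SIoT) use a licensed band while its owner is silent. In monitoring applications, the value of this access is measured by the Age of Information, the time since the newest delivered update was generated [2]. Access carries a risk even with perfect sensing, because an unsynchronized PU may return in the middle of a packet. The basic question is how fresh the destination can be kept for a given level of PU protection.

Wang, Chen, Gu, Li and Vucetic [1] answered this question for exponential idle and busy periods. They showed that the SIoT should transmit whenever the band is idle and the AoI has reached a threshold, possibly randomizing at the threshold, and they computed this policy in closed form.

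In that model every idle slot is equally risky. Measured idle periods, however, are often heavy-tailed [3], [4], so a band that has been silent for a long time is safer than one that has just been vacated. The SIoT must then weigh its growing AoI against the prospect of a safer opportunity.

A rough calculation shows what is at stake. If idle periods exceed $T$ with probability about $T^{-a}$, such a period appears once in $T^a$ busy-idle cycles. A transmission made $T$ slots into it collides with probability about $a/T$. An AoI of order $T^a$ should therefore cost only about $T^{-a-1}$ collisions per cycle. This paper proves that this tradeoff is optimal, finds its exact constant, and determines how far it can be improved by searching several bands.

### A. Contributions

- For any alternating renewal PU with finite variances, we bound the minimum AoI from both sides by one convex program (Theorem 1). The bounds cover all causal policies and all budgets, and their ratio tends to one as the AoI grows.
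- We obtain exact asymptotics as $\eta_p\to0$ (Theorem 2). For Pareto-type idle periods, the constant is determined by a scalar differential equation. This result allows idle periods of infinite variance.
- For Pareto-type idle periods with strictly decreasing hazard rate, the throughput-optimal threshold policy loses a factor of order at least $\eta_p^{-1/(a+1)}$ (Corollary 1). In the Markov model, the formulas of [1] give a limiting factor of two.
- For $N$ Pareto-type bands with geometric busy periods and $a\neq2$, we find the order of the minimum AoI over all sensing and access policies (Theorem 3). For $a<2$, one sensor is as good as $N$ sensors up to a constant factor. For $a>2$ and a fixed total budget, the gain from additional bands saturates.

### B. Related Work

The closest works are [1] and that of Huang, Liu and Ding [5], who maximized throughput under a collision constraint for general idle distributions. The idea of transmitting where the hazard rate is low is theirs. Throughput adds over cycles, so their problem can be solved within one cycle. AoI carries over from one cycle to the next.

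AoI has also been optimized for energy harvesting cognitive radios [6] and for partially observed Markov channels [7], [8]. Heavy tails appear in the AoI literature through service times [9], [10]. Adversarial update costs are studied in [11], where the guarantee depends on the ratio of the largest cost to the smallest. That ratio is infinite for Pareto-type traffic.

For several bands, delay under collision constraints was studied for Markovian PUs in [12], and channel selection with heavy-tailed idle periods in [4]. The rule of staying on a band until it is found busy, which we use as a building block, comes from myopic sensing [13]. Our convex program uses the occupation-measure method for constrained Markov decision processes [14].

## II. System Model and Problem Formulation

### A. PU Model

At the start of each slot the band is idle or busy. Runs of idle slots alternate with runs of busy slots. Their lengths are independent, and are distributed as positive integer variables $I$ and $B$, respectively. A *cycle* is an idle run followed by a busy run. Write
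$$f(x)=\Pr(I=x),\quad S(x)=\Pr(I>x),\quad Y=I+B,\quad \mu=\mathbb E[Y].$$
We assume $\mu<\infty$ and $S(1)>0$. The $x$-th slot of an idle run has *position* $x$. Until Section VI there is one band, and a cycle starts at slot $0$.

The PU does not follow the slot clock: it returns inside the last slot of the idle run. Geometric runs give the model of [1], except that we exclude PU bursts that begin and end within one slot.

The idle runs are *Pareto-type with index* $a>1$ if $f(x)>0$ for all $x\ge1$ and, for some $\theta>0$,
$$f(x)\sim a\theta^a x^{-a-1}\qquad(x\to\infty).$$
An example is $S(x)=(1+x/\theta)^{-a}$.

### B. SIoT Model

The SIoT knows the distributions and senses without error at the start of each slot. If the band is idle, it may transmit a fresh update. A transmission in the last slot of an idle run collides and is lost. Any other transmission is delivered unless an outage occurs, which happens independently with probability $\phi<1$. Deliveries are acknowledged at the end of the slot.

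At position $x$, the ratio of the collision probability to the delivery probability is
$$\rho(x)=\frac{f(x)}{(1-\phi)S(x)},\tag{1}$$
with $\rho(x)=\infty$ if $S(x)=0$.

### C. PU Protection Requirement

Let $\psi=\limsup_{H\to\infty}H^{-1}\,\mathbb E[\text{number of collisions before slot }H]$. As in [1], the collision probability per cycle is $\mu\psi$, and it must not exceed $\eta_p>0$.

### D. Problem Formulation

The AoI starts at $\Delta(0)=1$. It is reset to $1$ after a delivery and otherwise increases by $1$. A policy may randomize and may use all past observations.

**Problem 1.** Find the infimum $\Delta^*(\eta_p)$ of
$$\bar\Delta=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E[\Delta(t)]$$
over all policies with $\mu\psi\le\eta_p$.

## III. Convex Program for the Minimum AoI

### A. Collision Profile

A *schedule* is a set $D=\{x_1<x_2<\cdots\}$ of positions, possibly empty or infinite. The SIoT follows it by transmitting at these positions until an update is delivered or the run ends. Its delivery and collision probabilities are
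$$u(D)=(1-\phi)\sum_j\phi^{j-1}S(x_j),\qquad c(D)=\sum_j\phi^{j-1}f(x_j).\tag{2}$$
The *collision profile* is
$$\Phi(u)=\inf\{\mathbb E[c(D)]:\ D\text{ is a random schedule with }\mathbb E[u(D)]=u\},$$
where $\inf\emptyset=\infty$. It is convex, nondecreasing and finite near $0$, and $\Phi(0)=0$. Without outage, it is the lower convex envelope of the origin and the points $(S(x),f(x))$.

### B. Optimal Performance

Let $q_k$ be the fraction of cycles that are the $k$-th since the last cycle with a delivery. Such a cycle must contain a delivery with probability $h_k=1-q_{k+1}/q_k$. This leads to the following program, in which terms with $q_k=0$ vanish.

**Problem 2.** Find the infimum $F(\eta_p)$ of $\sum_{k\ge1}(k-\frac12)q_k$ subject to
$$q_1\ge q_2\ge\cdots\ge0,\qquad\sum_kq_k=1,\qquad\sum_kq_k\Phi(h_k)\le\eta_p.$$

Each term $q_k\Phi(h_k)$ is a perspective of $\Phi$, so the program is convex. A small constant $h_k$ is feasible. Hence $F$ is finite, convex and continuous on $(0,\infty)$.

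**Theorem 1.** *If $\mathbb E[Y^2]<\infty$, then for every $\eta_p>0$,*
$$\left|\sqrt{\Delta^*(\eta_p)-\tfrac12}-\sqrt{\mu F(\eta_p)}\right|\le2\sqrt{\mathbb E[Y^2]/\mu}.$$
*In particular, $\Delta^*(\eta_p)\sim\mu F(\eta_p)$ as $\eta_p\to0$ whenever either side diverges.*

*Proof.* See Appendix A. ∎

No regularity of the hazard rate is needed. The bound is informative when the AoI is large compared with $\mathbb E[Y^2]/\mu$.

## IV. Analysis Under Tight Collision Constraints

### A. Calculation of the Average AoI

**Lemma 1.** *For every $a>1$ there is a unique $\gamma=\gamma_a>0$ such that the solution of*
$$v'(t)=\gamma-t+|v(t)|^{a+1},\qquad v(0)=0,\tag{3}$$
*is increasing and concave on $[0,\infty)$. This solution satisfies $v(t)\to\infty$ and $v'(t)\to0$.*

Define
$$K_a=(a+1)^{\frac1{a+1}}\left(\frac{(a+1)\gamma_a}{2a+1}\right)^{\frac{2a+1}{a+1}}.$$

**Theorem 2.** *The following statements hold as $\eta_p\to0$.*

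*(a) If $\mathbb E[Y^2]<\infty$, then $\eta_p\Delta^*(\eta_p)\to\frac\mu2\inf_x\rho(x)$. For given $\mathbb E[I]$ and $\mathbb E[B]$, geometric idle runs maximize this limit.*

*(b) If $S(x)=e^{-(x/\theta)^\omega}$ with $0<\omega<1$, and $\mathbb E[B^2]<\infty$, then*
$$\Delta^*(\eta_p)\sim\frac{\mu\,\omega}{2\theta(1-\phi)\,\eta_p\,(\ln(1/\eta_p))^{1/\omega-1}}.$$

*(c) If the idle runs are Pareto-type with index $a>1$, and $\mathbb E[B^2]<\infty$, then*
$$\Delta^*(\eta_p)\sim K_a\,\mu\left(\frac{a}{\theta(1-\phi)\eta_p}\right)^{\frac a{a+1}},\qquad\text{where }\tfrac12\le K_a\le1.$$

*Proof of Lemma 1 and Theorem 2.* See Appendix B. ∎

### B. Policy Structure

The proof of (c) is constructive. In the $k$-th cycle after its last scheduled delivery, the SIoT waits until the idle run reaches a length of about
$$x_0/v(\min\{uk,t_0\}),$$
and then transmits until it succeeds or the run ends. Here $x_0$ has order $\eta_p^{-1/(a+1)}$, $u$ has order $\eta_p^{a/(a+1)}$, and the constant $t_0$ sets the accuracy. The fixed AoI threshold of [1] is thus replaced by a threshold on elapsed idle time that falls as the AoI grows. A few extra transmissions inside very long idle runs handle infinite variance.

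## V. Throughput-Optimal Policy

Suppose that $\rho$ is strictly decreasing. A policy that transmits at position $x$ with average probability $y_x$ has $(1-\phi)\sum_xy_xS(x)$ deliveries and $\sum_xy_xf(x)$ collisions per cycle. Throughput is therefore maximized by a threshold policy, as in [5]. It transmits at all positions above $x^*$ and at none below, and it randomizes at $x^*$, where $S(x^*)\le\eta_p<S(x^*-1)$.

**Corollary 1.** *Under the assumptions of Theorem 2(c), with $\rho$ strictly decreasing, this policy has $\bar\Delta\ge(1-o(1))\mu/\eta_p$. Its ratio to $\Delta^*(\eta_p)$ grows at least as $\eta_p^{-1/(a+1)}$.*

*Proof.* Put $s=S(x^*-1)\sim\eta_p$. Cycles with $I\ge x^*$ recur with mean spacing $\mu/s$. Between two of them lies a geometric number $G$ of cycles without transmissions. Their total length $L$ satisfies
$$\mathbb E[L^2]\ge\mathbb E[G^2]\,\mathbb E[Y\mid I<x^*]^2\sim2\mu^2/s^2.$$
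They contribute at least $L^2/2$ to the accumulated AoI. The renewal-reward theorem gives the first claim, and Theorem 2(c) gives the second. ∎

## VI. Multiple Bands with One Sensor

Now let there be $N$ independent, stationary bands with the same distributions. In each slot the SIoT senses one band of its choice and may transmit on it if it is idle. The destination listens on all bands. Each PU tolerates collision probability $\eta_p$, so the total budget per slot is
$$\eta=N\eta_p/\mu.$$
Let $\Delta_N^*$ be the infimum of $\bar\Delta$ over all feasible sensing and access policies. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\phi$ and the distributions of $I$ and $B$.

**Theorem 3.** *Let the idle runs be Pareto-type with index $a\ne2$, and let $\Pr(B=j)=\beta(1-\beta)^{j-1}$ with $0<\beta<1$. Uniformly in $N\ge1$ and $0<\eta\le1$,*
$$\Delta_N^*\asymp\begin{cases}\max\left\{(N\eta^a)^{-\frac1{a+1}},\ \eta^{-\frac{a-1}a}\right\},&a>2,\\[2mm]1+\min\left\{(N\eta^a)^{-\frac1{a+1}},\ \eta^{-1}N^{-\frac1{a-1}}\right\},&1<a<2.\end{cases}$$
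*For $1<a<2$, the lower bound holds even if all bands are sensed in every slot.*

*Proof.* See Appendix C. ∎

Substituting $\eta=N\eta_p/\mu$ gives the following.

**Corollary 2.** *Under the same assumptions, let $\eta_p\to0$ and let $N$ depend on $\eta_p$. For $a>2$, $\Delta_N^*$ stays bounded if and only if $\liminf N\eta_p>0$. For $1<a<2$, it stays bounded if and only if $\liminf N\eta_p^{(a-1)/a}>0$.*

The exponent of the required number of bands thus jumps from $1/2$ to $1$ at $a=2$. The reason is that a sensor arriving on a band sees a length-biased idle run, which has tail index $a-1$. For $a>2$ such runs have finite mean, so the long runs that one sensor can find cover a vanishing fraction of time. For $a<2$ their mean is infinite, and only the number of bands limits the search.

## VII. Conclusions

For renewal PU traffic with finite variances, the minimum AoI is asymptotically the value of a convex program whenever it diverges. Pareto-type idle periods change its growth exponent and create an unbounded gap between age-optimal and throughput-optimal access. With many bands and one sensor, the attainable gain depends sharply on whether the idle periods have finite variance. We have not determined the multi-band constants, the multi-band boundary case $a=2$, or the effect of sensing errors.

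## Appendix A: Proof of Theorem 1

We prove two bounds that also apply when $Y$ has infinite variance. For a finite random list $Z=(Z_i)$, write $\|Z\|=(\mathbb E\sum_iZ_i^2)^{1/2}$, which satisfies the triangle inequality.

A stretch of $\ell$ slots with no delivery before its last slot contributes at least $\ell^2/2$ to $\sum_t(\Delta(t)-\frac12)$. Equality holds if the stretch starts with AoI $1$. We will group consecutive cycles into *blocks*, and call the place of a cycle in its block its *rank*.

### 1) Lower bound

Let $m\in[1,\infty]$, $Y'=\min(Y,m)$, $\mu_m=\mathbb E[Y']$, and suppose that $V_m=\mathbb E[Y'^2]<\infty$. We show that
$$\sqrt{\Delta^*(\eta_p)-\tfrac12}\ge\frac{\mu_m}\mu\sqrt{\mu F(\eta_p)}-\sqrt{2V_m/\mu}.\tag{4}$$

Fix a feasible policy and a horizon $H$. Let $\nu\le H$ be the number of cycles that start before $H$. By the renewal theorem, $\mathbb E[\nu]\sim H/\mu$.

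Modify the policy from slot $H$ on. It stays silent until cycle $\nu$ ends, and then uses the schedule $\{1\}$ in each cycle until a delivery occurs, say in cycle $\nu'$. The variable $\nu'-\nu$ has a fixed geometric distribution. Group cycles $1,\dots,\nu'$ into blocks by ending a block at every cycle that contains a delivery. Put
$$q_k=\mathbb E[\text{number of these cycles with rank }k]\,/\,\mathbb E[\nu'].$$

The rank of cycle $n$ and the event $\{n\le\nu'\}$ are known when that cycle starts. Until the first delivery or the end of the idle run, the SIoT observes only idle slots and failures. Its actions up to that point therefore form a random schedule, independent of the current cycle.

A cycle of rank $k$ is followed by one of rank $k+1$ exactly when it has no delivery. So the mixture of the schedules used at rank $k$ has delivery probability $h_k=1-q_{k+1}/q_k$, and hence collision probability at least $\Phi(h_k)$. The expected number of collisions is at most $(\eta_p+o(1))\mathbb E[\nu']$. Thus $q$ is feasible in Problem 2 with budget $\eta_p+o(1)$.

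The expected sum of the squared block sizes is $2\mathbb E[\nu']\sum_k(k-\frac12)q_k$. Delete the cycles after $\nu$, and let $J_i$ be the remaining block sizes. The deletion changes one entry by $\nu'-\nu$. By continuity of $F$,
$$\|J\|^2\ge(2H/\mu)\,(F(\eta_p)-o(1)).\tag{5}$$

Let $\xi_n=Y_n'-\mu_m$, and let $M_i$ be the sum of the $\xi_n$ in block $i$. If $Q_n$ is the sum over the cycles that precede $n$ in its block, then
$$\sum_iM_i^2=\sum_{n\le\nu}(2Q_n\xi_n+\xi_n^2).$$
Since $Q_n$ is known when cycle $n$ starts, $\|M\|^2\le V_m\mathbb E[\nu]$. Let $W_i$ be the value of $Y'$ in the last cycle of block $i$. Wald's identity gives $\|W\|^2\le V_m\mathbb E[\nu]$.

The other cycles of block $i$ form a stretch without deliveries that ends before $H$. Its length is at least $\mu_mJ_i+M_i-W_i\ge0$. Therefore
$$\Big(2\,\mathbb E\sum_{t<H}(\Delta(t)-\tfrac12)\Big)^{1/2}\ge\mu_m\|J\|-2\sqrt{V_m\mathbb E[\nu]}.$$
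Dividing by $\sqrt{2H}$ and using (5) proves (4).

### 2) Upper bound

Fix a set $D_0$ of *background* positions, at which the SIoT transmits in every cycle regardless of earlier outcomes. These transmissions cause $\zeta=\sum_{x\in D_0}f(x)$ collisions per cycle on average. Cut each cycle after every background delivery, and let $V$ be the expected sum of the squared lengths of its *pieces*. Assuming $V<\infty$, we show that
$$\sqrt{\Delta^*(\eta_p+\zeta)-\tfrac12}\le\sqrt{\mu F(\eta_p)}+2\sqrt{V/\mu}.\tag{6}$$

By continuity of $F$, there is a $q$ with objective at most $F(\eta_p)+\varepsilon$ that satisfies the collision constraint strictly. Choose random schedules $D_k$ with $\mathbb E[u(D_k)]=h_k$ and $\sum_kq_k\mathbb E[c(D_k)]\le\eta_p$. In a cycle of rank $k$, run an independent copy of $D_k$ alongside the background. End the block with the first cycle in which the schedule itself delivers.

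The blocks are i.i.d., and their size is at least $k$ with probability $q_k/q_1$. Let $J_i$ be the sizes of the blocks that start before $H$, and put $\nu=\sum_iJ_i$. The renewal theorem and Wald's identity give
$$\mathbb E[\nu]\sim H/\mu,\qquad\|J\|^2\le2(F(\eta_p)+\varepsilon)\mathbb E[\nu].$$
They also bound the expected number of collisions by $(\eta_p+\zeta)\mathbb E[\nu]$, so the policy is feasible.

Cut these $\nu$ cycles into *gaps* after every delivery of either kind. Write the length of a gap as $X=X'+X''$, where $X'$ is the total length of the whole cycles without deliveries that it contains. The remainder consists of at most two fragments, each lying within one piece. Hence $\|X''\|^2\le2V\mathbb E[\nu]$.

Let $\tilde Y_n=Y_n$ if cycle $n$ has no background delivery, and $\tilde Y_n=0$ otherwise. These variables are i.i.d., with mean at most $\mu$ and variance at most $V$. The cycles counted in any one $X'$ lie in a single block. So $\|X'\|$ is at most the norm of the list of block sums of $\tilde Y_n$. Centering these sums and using Wald's second identity gives
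$$\|X'\|\le\mu\|J\|+\sqrt{V\mathbb E[\nu]}.$$

Finally, $2\,\mathbb E\sum_{t<H}(\Delta(t)-\frac12)\le\|X\|^2$. Since $(1+\sqrt2)/\sqrt2<2$, letting $H\to\infty$ and then $\varepsilon\to0$ proves (6).

Theorem 1 follows from (4) with $m=\infty$ and (6) with $D_0=\emptyset$. ∎

## Appendix B: Proof of Lemma 1 and Theorem 2

### 1) Existence in Lemma 1

While $v\ge0$, we have $v''=-1+(a+1)v^av'$. Call $\gamma>0$ *low* if $v'$ becomes negative. Call it *high* if $v''>0$ at some time up to which $v'>0$. Both sets are open, by continuous dependence on $\gamma$. They are disjoint: in the high case $v^av'$ keeps increasing from that time on, so $v'$ never vanishes.

Small values of $\gamma$ are low, because $\gamma=0$ gives $v'(0)=0$ and $v''(0)=-1$. Values $\gamma\ge3$ are high, because $v'\ge2$ until $v$ reaches $1$, and there $v''>0$. Since $(0,\infty)$ is connected, some $\gamma$ is neither low nor high.

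For this $\gamma$, the derivative $v'$ has no zero, since $v''=-1$ at a zero. Hence $v'>0$ and $v''\le0$, and the solution exists for all $t$. These two inequalities give $v^{a+1}>t-\gamma$ and $v'\le1/((a+1)v^a)$, which prove the stated limits. Uniqueness is shown at the end of this appendix.

### 2) Asymptotics of the convex program

A positive function $g$ has *index* $p$ if $g(xu)/g(u)\to x^p$ as $u\downarrow0$, for each $x>0$. For monotone $g$, the convergence is uniform for bounded $x$.

**Lemma 2.** *Let $\Phi$ be positive for $u>0$ and have index $p$, and put $u_*=\Phi^{-1}(\eta_p)$. As $\eta_p\to0$, $u_*F(\eta_p)$ tends to $\frac12$ if $p=1$, and to $K_a$ if $p=1+1/a$.*

*Proof.* Since $\sum_kq_kh_k=q_1$, Jensen's inequality gives $q_k\le q_1\le u_*$ for every feasible $q$. The constant choice $h_k=u_*$ is feasible. Thus
$$\tfrac12\le u_*F(\eta_p)\le1.\tag{7}$$

*Upper bound.* Let $r\ge0$ be bounded and piecewise continuous, and equal to a positive constant for large $t$. Put $G(t)=\exp(-\int_0^tr)$ and
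$$m_1=\frac{\int_0^\infty tG}{\int_0^\infty G},\qquad m_2=\frac{\int_0^\infty r^pG}{\int_0^\infty G}.$$
Take $h_k=u\,r(uk)$. As $u\to0$ and $uk\to t$, the ratio $q_k/q_1=\prod_{j<k}(1-h_j)$ tends to $G(t)$, and it has a uniform exponential bound in $uk$. By dominated convergence, the objective is $(m_1+o(1))/u$ and the collision cost is $(m_2+o(1))\Phi(u)$. Choosing $u=su_*$ with $s^pm_2<1$, and then increasing $s$, gives
$$\limsup u_*F(\eta_p)\le m_1m_2^{1/p}.\tag{8}$$
For $p=1$, take $r=M\mathbf 1\{t>1\}$ and let $M\to\infty$. The right side tends to $\frac12$, which settles this case.

Now let $p=1+1/a$, $\lambda=a(a+1)^{-p}$ and $r=(a+1)v^a$. Inequality (8) holds for this $r$ too, by freezing $r$ after time $t_0$ and letting $t_0\to\infty$. Equation (3) gives
$$(vG)'=(\gamma_a-t-\lambda r^p)G.$$
Integrating yields $m_1+\lambda m_2=\gamma_a$. Hence
$$\limsup u_*F(\eta_p)\le\max_{y>0}\,(\gamma_a-\lambda y)y^{1/p}=K_a.$$

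*Lower bound.* Fix $\varepsilon>0$, and choose $t_0$ with $v'(t_0)\le\varepsilon$. For all small $u$,
$$\lambda\frac{\Phi(h)}{\Phi(u)}\ge\frac hu\,w-w^{a+1}-\varepsilon\qquad\text{for }0\le h\le1,\ 0\le w\le v(t_0).\tag{9}$$
To see this, choose $x_1$ with $\lambda x_1^{p-1}\ge2v(t_0)$. For $h/u\le x_1$, use uniform convergence and Young's inequality $\lambda x^p\ge xw-w^{a+1}$. For $h/u>x_1$, convexity gives $\Phi(h)/\Phi(u)\ge(h/u)x_1^{p-1}/2$.

Put $w_k=v(\min\{uk,t_0\})$. Summation by parts gives $\sum_kq_kh_kw_k=\sum_kq_k(w_k-w_{k-1})$. By (9),
$$\sum_kq_k\Big(uk+\lambda\frac{\Phi(h_k)}{\Phi(u)}\Big)\ge\sum_kq_k\Big(uk+\frac{w_k-w_{k-1}}u-w_k^{a+1}\Big)-\varepsilon.$$
If $uk\le t_0$, the bracket on the right is at least $\gamma_a$, by concavity and (3). Otherwise it is at least $t_0-v(t_0)^{a+1}\ge\gamma_a-\varepsilon$. Therefore
$$uF(\eta_p)+\lambda\eta_p/\Phi(u)\ge\gamma_a-2\varepsilon-u/2.$$
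Taking $u=u_*y^{-1/p}$ shows that $\liminf u_*F(\eta_p)\ge(\gamma_a-\lambda y)y^{1/p}$ for every $y>0$. ∎

### 3) Asymptotics of the profile

**Lemma 3.** *Suppose that $f(x)>0$ for all $x$ and $f(x)\sim g(S(x))$. Suppose also that $g$ is convex and increasing near $0$, has an index, and satisfies $g(u)=o(u)$. Then $\Phi(u)\sim g(u)/(1-\phi)$ as $u\to0$.*

*Proof.* Let $\ell$ be a supporting line of $(1-\varepsilon)g$ at $u$. Then $\ell(0)\le0$, and the slope of $\ell$ is at most $g(2u)/u\to0$. For small $u$ we thus have $f(x)\ge\ell(S(x))$ for all $x$. This follows from the asymptotic relation for $x$ beyond a fixed point, and from $f>0$ for the finitely many other values.

By (2), $(u(D),(1-\phi)c(D))$ is a convex combination of the origin and the points $(S(x),f(x))$. Hence $(1-\phi)\Phi(u)\ge(1-\varepsilon)g(u)$.

Conversely, $f(x)/S(x)\to0$ implies $S(x+j)\sim S(x)$ for fixed $j$. So $D=\{x,x+1,\dots\}$ has $u(D)\sim S(x)$ and $c(D)\le(1+o(1))g(S(x))/(1-\phi)$. Choose the largest $x$ with $u(D)\ge u$. Then $S(x)\sim u$ and $\Phi(u)\le c(D)$. ∎

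### 4) Proof of Theorem 2

(a) Let $\rho_*=\inf_x\rho(x)$. By (2), $\Phi(u)\ge\rho_*u$. Mixing $\{x\}$ with the empty schedule gives $\Phi(u)\le\rho(x)u$ for small $u$. Thus $\Phi(u)/u\to\rho_*$.

If $\rho_*>0$, Lemma 2 gives $\eta_pF(\eta_p)\to\rho_*/2$. If $\rho_*=0$, then for each $\varepsilon>0$ the constant choice $h_k=\eta_p/\varepsilon$ is eventually feasible, so $\eta_pF(\eta_p)\to0$. Theorem 1 now gives the limit. Finally, $\sum_xf(x)=1$ and $\sum_{x\ge1}S(x)=\mathbb E[I]-1$ imply
$$\rho_*\le\frac1{(1-\phi)(\mathbb E[I]-1)},$$
with equality for geometric runs.

(b) Apply Lemma 3 with $g(u)=(\omega/\theta)\,u\,(\ln(1/u))^{1-1/\omega}$, then Lemma 2 with $p=1$, and then Theorem 1.

(c) Lemmas 2 and 3, with $g(u)=(a/\theta)u^{1+1/a}$, show that $\mu F(\eta_p)$ has the stated asymptotics. The bounds on $K_a$ follow from (7). Applying (4) with $m$ fixed, and then letting $m\to\infty$, gives $\liminf\Delta^*/(\mu F)\ge1$.

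For the reverse inequality, use the background $D_0=\{m,2m,\dots\}$ with $m=\lceil\eta_p^{-1/2}\rceil$. Then $\zeta=O(m^{-a-1})=o(\eta_p)$. Given $I$, the idle part of the piece containing any given idle slot has mean length at most $\min\{I,2m/(1-\phi)\}$. Summing over the idle slots and adding the busy run gives
$$V\le2\,\mathbb E\big[I\min\{I,2m/(1-\phi)\}\big]+2\,\mathbb E[B^2]=o(m),$$
by dominated convergence. Since $a/(a+1)>\frac12$, we have $V=o(F(\eta_p))$. Apply (6) with $\eta_p-\zeta$ in place of $\eta_p$.

The argument applies to any $\gamma$ for which the solution of (3) is increasing and concave. The limit in (c) determines $K_a$, which is strictly increasing in $\gamma$. This proves uniqueness in Lemma 1. ∎

## Appendix C: Proof of Theorem 3

For $x\ge1$ we have $f(x)\asymp x^{-a-1}$, $S(x)\asymp x^{-a}$ and $\rho(x)\asymp1/x$. A stationary band is at position $x$ with probability $S(x-1)/\mu$. Write
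$$A_1=(N\eta^a)^{-\frac1{a+1}},\qquad A_2=\eta^{-1}N^{-\frac1{a-1}},\qquad A_3=\eta^{-\frac{a-1}a}.$$
Then
$$A_1\le A_2\iff N\le\eta^{-(a-1)/2},\qquad A_1\ge A_3\iff N\le\eta^{-1/a}.\tag{10}$$

### 1) Lower bounds

Take a feasible policy with $\bar\Delta<\infty$. Its total collision rate is at most $\eta$. Conditioning on the past of all bands and using (1), the expected number of collisions equals the expected sum of $\rho(x)$ over the positions $x$ of the deliveries.

Cut time into windows of $L=\lceil8\bar\Delta\rceil$ slots. A window without a delivery accumulates AoI at least $L^2/2$, so the expected long-run fraction of such windows is at most $\frac14$.

For an integer $T$, call a window *marked* if the SIoT senses a band at position at least $T$ during it. Suppose that the expected long-run fraction of marked windows is also at most $\frac14$. Then at least half of the windows contain a delivery at a position below $T$, and so
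$$\eta\gtrsim1/(LT).\tag{11}$$

*Any number of sensors.* In a marked window, some band is at position at least $T$ in the first slot, or at position exactly $T$ in a later slot. This has probability $\lesssim N(T^{1-a}+LT^{-a})$. We may therefore take $T$ to be a large constant multiple of $\max\{N^{1/(a-1)},(NL)^{1/a}\}$. Then (11) and $\bar\Delta\ge1$ give
$$\bar\Delta\gtrsim1+\min\{A_1,A_2\}.\tag{12}$$

*One sensor and $a>2$.* Charge each idle run that is ever sensed to the first slot in which it is sensed. A run of length $x$ can mark at most $w(x)=(x/L+2)\mathbf 1\{x\ge T\}$ windows.

For $r\le t$, let $E_{b,r,t}$ be the event that an idle run of band $b$ starts at $r$, and that $t$ is the first slot from $r$ on in which $b$ is sensed. This event is determined by the states of $b$ up to $r$, the other bands, the outages and the SIoT's randomization. Given the event, the length of the run therefore has distribution $f$. With one sensor, $\sum_b\Pr(E_{b,r,t})\le1$. So the expected charge to slot $t$ is at most
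$$\sum_{r\le t}\ \sum_{x>t-r}f(x)w(x)=\sum_xxf(x)w(x)\lesssim T^{2-a}/L+T^{1-a}.$$

The fraction of marked windows is thus $\lesssim T^{2-a}+LT^{1-a}$. Take $T$ to be a large constant multiple of $L^{1/(a-1)}$. Then (11) gives $\bar\Delta\gtrsim A_3$. For $a>2$ we have $1/a<(a-1)/2$, so (10) and (12) now yield $\bar\Delta\gtrsim\max\{A_1,A_3\}$.

### 2) Scanners

For the upper bounds it suffices to meet the total budget $\eta$, because a uniformly random initial relabeling of the bands splits it equally among the PUs.

A *scanner of stride $k$* senses once every $k$ slots, and each such sensing is a *look*. It stays on a band until a look finds it busy, and then moves cyclically to the next band of its group. One stay is a *visit*. The *counter* $X$ is the number of idle looks made so far in the current visit. The stride will depend only on $a$.

**Lemma 4.** *Consider a visit. Condition on the entire trajectories of the other bands, and on the visited band up to the end of its previous visit, if there is one.*

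*(i) The visit has at least $x\ge1$ idle looks with probability $\lesssim x^{1-a}$.*

*(ii) Given also that its first $x\ge0$ looks are idle, the next look falls in the last slot of an idle run with probability $\lesssim1/(x+1)$.*

*Proof.* Since $B$ is geometric, a band regenerates at every busy slot. Start a band in a busy slot $0$. Let $\sigma(n)$ be the probability that slots $k,2k,\dots,nk$ are idle. Let $\chi(n)$ be the probability that these slots are idle and slot $nk+1$ is busy. We claim that
$$\sigma(n)\asymp n^{-a},\qquad\chi(n)\lesssim n^{-a-1}.\tag{13}$$
First, $\sigma(n)\ge\beta S(nk)$.

For the upper bounds, suppose that these $n$ slots are idle and that slot $nk$ lies in the $j$-th idle run. The $j-1$ intervening busy runs must all be shorter than $k$. This has probability $z^{j-1}$, where $z=\Pr(B<k)<1$. Condition on the lengths of all busy runs.

The event defining $\sigma(n)$ requires $I_1+\dots+I_j\ge n$. The event defining $\chi(n)$ requires this sum to equal a specified integer that is at least $n$. In both cases some summand is at least $n/j$. The respective probabilities are thus at most
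$$j\Pr(I\ge n/j)\lesssim j^{a+1}n^{-a}\qquad\text{and}\qquad j\max_{y\ge n/j}f(y)\lesssim j^{a+2}n^{-a-1}.$$
Summing against $z^{j-1}$ proves (13).

Now number the scanner's grid points so that the visit starts at point $1$. Decompose according to the last grid point $-j\le0$ at which the band was busy. Let $w_j\le1$ be the conditional probability that the band is busy at $-j$, and set $w_j=0$ if $-j$ precedes the end of the previous visit. The probability in (i) is $\sum_jw_j\sigma(j+x)$. For $x\ge1$, the probability in (ii) is
$$\frac{\sum_jw_j\,\chi(j+x+1)}{\sum_jw_j\,\sigma(j+x)}.$$
Both claims follow from (13), and (ii) is trivial for $x=0$. ∎

Both policies below divide time into frames of $L$ slots and make at most one *attempt* per frame. An attempt is chosen before the look in its slot, and it is abandoned if the band is busy. Acknowledgments are ignored.

Whatever its past, a band is idle in the next slot with probability at least $\min\{\beta,\inf_xS(x)/S(x-1)\}>0$. So every attempt is delivered with conditional probability $\gtrsim1$. We will ensure that each frame contains an attempt with probability at least $\frac12$, given the outcomes of all frames before the preceding one. The probability of $2j$ consecutive frames without a delivery then decays geometrically in $j$, and $\bar\Delta\lesssim L$.

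### 3) One scanner

Put $d=\min\{1,a-1\}$ and $\kappa=d/(a+1-d)$. Thus $\kappa=1/a$ for $a>2$, and $\kappa=(a-1)/2$ for $a<2$. For a small constant $\varepsilon>0$, let
$$n=\min\{N,\lceil\varepsilon\eta^{-\kappa}\rceil\},\qquad T=2\big\lceil(n/\eta)^{1/(a+1)}\big\rceil.$$
If $n\ge2$, then $n/T^d\le(2\varepsilon)^{d/(\kappa(a+1))}$. In all cases $n\le T^{a-1}$.

Run a scanner of stride $1$ on $n$ bands. In each frame, attempt in the first slot that begins with $X\ge T$. By Lemma 4(i), the length of a visit, truncated at $T$, has conditional mean $\lesssim T^{1-d}$. Choose $\varepsilon$ so small that the truncated lengths of $n-1$ visits have total conditional mean at most $T/2$.

Condition on the looks before a slot $s$. The bands remain independent under this conditioning. Let $\mathcal A$ be the event that $X\ge T$ at the start of some slot in $[s,s+5T]$. We claim that
$$\Pr(\mathcal A)\gtrsim nT^{1-a}.\tag{14}$$

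Let $E_b$ be the event that band $b$ is idle throughout $[s+T,s+5T]$. We have $\Pr(E_b)\gtrsim T^{1-a}$, by considering two cases.

- The band is busy at some slot of $[s,s+T/2]$. In the $T/2$ slots after the first such slot, the expected number of idle runs that start is $\gtrsim T$. Each exceeds length $5T$ with probability $S(5T)$. These events are disjoint, and each implies $E_b$.
- The band is idle throughout $[s,s+T/2]$. Its position at $s+T/2$ is then at least $T/2$, and it stays idle for another $5T$ slots with probability $\gtrsim1$.

Next, condition on any trajectory of $b$ in $E_b$. Unless $\mathcal A$ occurs, the visit in progress at $s+T$ ends by $s+2T$, and at most $n-1$ other visits precede the next visit to $b$. By Markov's inequality, their truncated lengths total at most $T$ with probability at least $\frac12$. In that case the counter reaches $T$ by $s+5T$. Thus $\Pr(\mathcal A\mid E_b)\ge\frac12$.

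Thin the events $E_b$ by independent coins so that each has the same probability $p_0\asymp T^{1-a}$, with $np_0\le\frac12$. Bonferroni's inequality gives
$$\Pr(\mathcal A)\ge np_0/2-(np_0)^2/2\ge np_0/4,$$
which proves (14).

Take $L=\lceil CT^a/n\rceil$ with a large constant $C$. Applying (14) to successive stretches of $6T$ slots shows that a frame contains an attempt with probability at least $\frac12$, given the earlier looks. At stride $1$, these looks and the independent outages determine the outcomes of all frames before the preceding one, as required.

By Lemma 4(ii), the collision rate is $\lesssim1/(TL)$, which is at most $\eta$ for large $C$. Hence
$$\Delta_N^*\lesssim T^a/n\asymp(n\eta^a)^{-1/(a+1)},\qquad n\asymp\min\{N,\eta^{-\kappa}\}.\tag{15}$$
By (10), this proves the theorem for $a>2$. It also proves it for $a<2$ when $N\le\eta^{-(a-1)/2}$.

### 4) Interleaved scanners

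It remains to show that $\Delta_N^*\lesssim1+A_2$ when $a<2$ and $N>\eta^{-(a-1)/2}$. Let $k=\lceil2/(2-a)\rceil$. If $N<k$, then $\eta\asymp1$ and (15) suffices. Otherwise put
$$n=\lfloor N/k\rfloor,\qquad T=\lceil n^{1/(a-1)}\rceil.$$

Run $k$ scanners of stride $k$ on disjoint groups of $n$ bands, one scanner in each residue class of slots modulo $k$. Delay the start of each by an independent number of strides, uniform on $\{0,\dots,T-1\}$. The scanners are independent. At the start of each frame, select the scanner with the largest counter and attempt at its next look.

We first bound the probability that one counter is small. By stationarity, at any sufficiently late time it is distributed as the counter of an undelayed scanner just before a look chosen uniformly from $T$ consecutive looks.

Divide the visits into successive *laps* of $n$ visits. Let $\Lambda$ be the number of complete laps within these $T$ looks. Let $M_t$ be one plus the largest distance, over the $n$ bands, from slot $t$ to that band's nearest busy slot.

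A lap of $\ell$ looks spans $k\ell$ slots and finds every band busy. So $M_t\le k\ell$ throughout the lap, and the sum of $1/M_t$ over its slots is at least $1$. Consequently $\mathbb E[\Lambda]\le kT\,\mathbb E[1/M_0]$.

A stationary band is idle throughout $2y-1$ given slots with probability at least $cy^{1-a}$, for a constant $c>0$. Hence
$$\Pr(M_0\le y)\le e^{-cny^{1-a}}\lesssim\min\{1,(y/T)^2\}.$$
It follows that
$$\mathbb E[1/M_0]=\sum_{y\ge1}\frac{\Pr(M_0\le y)}{y(y+1)}\lesssim\frac1T,$$
and so $\mathbb E[\Lambda]\lesssim1$.

At most $n(\Lambda+2)$ visits begin during the $T$ looks. Whether a visit begins there is known before it starts. By Lemma 4(i), each such visit contains a conditional expected number $\lesssim x^{2-a}$ of looks preceded by $X<x$. The visit already in progress contributes at most $x$ more. Since $n\le T^{a-1}$,
$$\Pr(X<x)\lesssim\frac{x+nx^{2-a}}T\lesssim(x/T)^{2-a}\qquad(1\le x\le T).$$

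By independence and the choice of $k$, the largest counter satisfies $\Pr(X_{\max}<x)\lesssim\min\{1,(x/T)^2\}$. By Lemma 4(ii), the collision probability in a frame is at most a constant times
$$\mathbb E\Big[\frac1{1+X_{\max}}\Big]=\sum_{x\ge1}\frac{\Pr(X_{\max}<x)}{x(x+1)}\lesssim\frac1T.$$

Take $L=\max\{k,\lceil C/(\eta T)\rceil\}$ with a large constant $C$. The collision rate is then at most $\eta$, and every frame after the initial delay contains an attempt. Therefore $\bar\Delta\lesssim L\lesssim1+A_2$. ∎
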